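# Induced Bicliques, Growth, and the Sphericity of Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frankl and Maehara showed that graphs whose least eigenvalue is bounded below have sphericity $O(\log n)$. We consider the much larger family of graphs whose adjacency matrix has factorization norm at most $c$. If $K_{b,b}$ is the largest induced balanced biclique of such a graph, then its sphericity lies between $(b-1)/4$ and $(b+2)^{C(c)}\log n$, and the exponent must depend on $c$. We also show that an arbitrary class of finite graphs has bounded sphericity if and only if it has bounded sign-rank and its balls can be covered by a number of cliques polynomial in the radius.

## 1. GRAPHS OF LOGARITHMIC AND OF BOUNDED SPHERICITY

Graphs are finite and simple, with at least two vertices. The *factorization norm* $\gamma(M)$ of a real matrix, usually written $\gamma_2(M)$, is the least $c$ for which one can write
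$$M_{xy}=\langle u_x,v_y\rangle,\qquad \|u_x\|\le c,\quad \|v_y\|\le 1 .$$
It is a norm, and it is submultiplicative under entrywise products. For a positive semidefinite matrix it equals the largest diagonal entry. We put $\gamma(G)=\gamma(A)$, where $A$ is the adjacency matrix of $G$. Our main tool is the following gap lemma, proved in Section 2.

**Lemma.** *For every $c\ge1$ there is a constant $C\ge 1$ with the following property. Suppose that $\gamma(G)\le c$ and that $G$ has no induced $K_{t,t}$, where $t\ge2$. Put $\delta=t^{-C}$. Then there are unit vectors $z_x$, $x\in V(G)$, such that for $x\ne y$,*
$$\langle z_x,z_y\rangle\ge2\delta\ \text{ if } xy \text{ is an edge},\qquad \langle z_x,z_y\rangle\le\delta\ \text{ otherwise}.$$

A *representation* of $G$ in $\mathbb R^k$ is an injection $f$ of the vertex set such that distinct $x,y$ are adjacent exactly when $\|f(x)-f(y)\|<1$. The *sphericity* $\operatorname{sph}(G)$ is the least $k\ge1$ for which a representation exists. In our constructions no distance equals the threshold, so injectivity can always be obtained by a small perturbation.

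Frankl and Maehara [5] used the Johnson–Lindenstrauss lemma [9] to prove that $\operatorname{sph}(G)=O(\lambda^2\log|G|)$ when the least eigenvalue of $G$ is at least $-\lambda$, $\lambda\geq 2$. They treated trees and complements of forests by separate arguments. In the other direction, $K_{b,b}$ is known to have sphericity of order $b$; see [3]. Our first theorem says that, for bounded $\gamma$, induced bicliques determine the sphericity up to a power and a logarithmic factor.

**Theorem 1.** *For every $c\ge1$ there is a constant $C=C(c)$ such that the following holds. If $\gamma(G)\le c$ and $b\ge0$ is the largest integer for which $G$ has an induced $K_{b,b}$, then*
$$\frac{b-1}{4}\le\operatorname{sph}(G)\le(b+2)^{C}\log|G|.$$

**Proof.** Apply the Lemma with $t=b+2$. The squared distance between $z_x$ and $z_y$ is at most $2-4\delta$ on edges and at least $2-2\delta$ on non-edges. By [9], we can map these points to dimension $O(\delta^{-2}\log|G|)$ while changing squared distances by factors between $1-\delta/2$ and $1+\delta/2$. Edges then have squared length less than $2-3\delta$, and non-edges have squared length greater than $2-3\delta$. Rescaling gives the upper bound.

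The *variance* of a finite point set is its mean squared distance from its centroid. Any $s$ points with mutual distances at least 1 have variance at least $\frac12-\frac1{2s}$. The lower bound therefore follows from the next statement.

> **(1)** *Let $f$ represent $G$ in $\mathbb R^k$. Let $I$ be an independent set of size $s$ that is completely joined to a set $Y$. If $f(Y)$ has variance at least $\frac12-\frac1{2s}$, then $k\ge(s-1)/4$.*

To prove (1), put the origin at the centroid of $f(Y)$. For $x\in I$, averaging $\|f(x)-f(y)\|^2<1$ over $Y$ gives $\|f(x)\|^2\le\frac12+\frac1{2s}$. Hence $\langle f(x),f(x')\rangle\le\frac1{2s}$ for distinct $x,x'\in I$. For nonnegative coefficients $a_x$ it follows that
$$\Big\|\sum_{x\in I}a_xf(x)\Big\|^2\le\frac12\sum a_x^2+\frac1{2s}\Big(\sum a_x\Big)^2\le\sum a_x^2 .$$
Splitting arbitrary coefficients by sign, we see that the Gram matrix of $f(I)$ has no eigenvalue above 2. Its trace is at least $s$ times the variance of $f(I)$, hence at least $(s-1)/2$. Its rank is therefore at least $(s-1)/4$. ∎

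**Remark.** Apart from the constants, Theorem 1 contains all the logarithmic sphericity bounds of [5].

- If the least eigenvalue is at least $-\lambda$, then $A=(A+\lambda I)-\lambda I$ gives $\gamma(G)\le2\lambda$, and interlacing gives $b\le\lambda$.
- For a rooted forest, $A$ is the sum of the parent matrix and its transpose. Thus $\gamma\le2$ and $b\le1$.
- For the complement of a forest, $\gamma\le4$ and $b\le2$.

Stars show that the logarithm is needed. The hypothesis on $\gamma$ cannot be dropped either: complements of bipartite graphs have $b\le2$, yet they can have linear sphericity by the sign-pattern count of [1].

Unlike a bound on the least eigenvalue, a bound on $\gamma$ survives Boolean operations.

**Corollary 1.** *Fix $m$. Suppose that $G$ has no induced $K_{t,t}$, where $t\ge2$, and that one of the following holds.*

(i) *The edge set of $G$ is a Boolean combination of $m$ graphs on $V(G)$, each of which is a forest or has least eigenvalue at least $-m$.*

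(ii) *The vertices of $G$ are sets of size at most $m$, and whether two of them are adjacent depends only on the size of their intersection.*

*Then $\operatorname{sph}(G)\le t^{C}\log|G|$, where $C$ depends only on $m$.*

**Proof.** Off the diagonal, $A$ is an entrywise polynomial in the $m$ adjacency matrices, or in the positive semidefinite matrix $(|x\cap y|)$. The degree and the coefficients are bounded in terms of $m$. A diagonal matrix with entries in $[-1,1]$ has norm at most 1. So $\gamma(G)$ is bounded in terms of $m$. ∎

The bound in [5] is quadratic in $\lambda$, and one might expect Theorem 1 to be quadratic in $b$. In fact no fixed exponent works. The example rests on a gap between a semidefinite bound and the size of a family with restricted intersections; for gaps of this kind see Linz [11].

**Theorem 2.** *For every odd $m$ there are graphs $G_N$, defined for all large $N$, such that $\gamma(G_N)=O_m(1)$, $|G_N|=O_m(N^m)$, there is no induced $K_{mN+1,mN+1}$ in $G_N$, and*
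$$\operatorname{sph}(G_N)=\Omega_m\big(N^{(m+1)/2}\big).$$
*Consequently the exponent in Theorem 1 must tend to infinity with $c$.*

**Proof.** Let $Y=\{1,\dots,N\}^m$, and join two distinct words when they agree in an odd number of places. Join $Y$ completely to an independent set $I$, whose size $s$ is chosen below. The norm is bounded as in Corollary 1, since the join adds at most 2 to it.

The incidence vectors of an independent subset of $Y$ are orthonormal in $\mathbb F_2^{mN}$. Every independent set with more than $mN$ vertices therefore lies in $I$, and this excludes the biclique.

Let $P_a$ be the Markov operator on $Y$ that keeps a random set of $a$ letters and replaces each other letter by a different, uniformly random one. Put $q=1/(N-1)$. These operators have common orthogonal eigenspaces indexed by $j=0,\dots,m$, with $j=0$ corresponding to the constants. The $j$th eigenvalue of $P_a$ is the mean of $(-q)^{|U\setminus W|}$, where $U$ is a fixed $j$-set of places and $W$ is a random $a$-set. For large $N$ it is at least $2^{-m-1}$ if $j\le a$. It has absolute value at most $q^{j-a}$ if $j>a$.

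Put $\theta=m2^{m+1}q$ and
$$P=\sum_{a=0,2,\dots,m-1}\theta^{a/2}P_a .$$
Fix $j\ge1$, and let $a_0$ be the largest even number below $j$. The terms with $a<j$ contribute at least $-mq\,\theta^{a_0/2}$ to the $j$th eigenvalue, and the other terms are positive. If $j<m$, the term $a=a_0+2$ alone contributes at least $mq\,\theta^{a_0/2}$. Thus all eigenvalues of $P$ are at least $-\beta$, where $\beta=mq\,\theta^{(m-1)/2}$.

The row sum of $P$ is at least 1. Dividing by it gives a symmetric Markov operator that is supported on non-edges and has eigenvalues at least $-\beta$. In any representation $f$, the mean squared length of one step is at least 1 and at most $2(1+\beta)$ times the variance of $f(Y)$. This variance is therefore at least $(1-\beta)/2$. Take $s=\lfloor1/\beta\rfloor$ and apply (1). ∎

It is noted in [5] that for complements of forests the logarithm can be replaced by a constant. We next determine all classes for which this happens. No assumption on $\gamma$ is made.

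The *sign-rank* $\operatorname{sr}(G)$ is the least rank of a real matrix that is positive on edges and negative on non-edges, the diagonal being free. Let $r(G)$ be the least $r\ge1$ such that, for any two disjoint cliques $Q,Q'$, some $Q\times Q'$ matrix of rank at most $r$ has these signs. Clearly $r(G)\le\operatorname{sr}(G)$. The *growth exponent* $\rho(G)$ is the least $\rho\ge1$ such that every ball of integer radius $R\ge1$ in the graph metric can be covered by at most $(R+1)^\rho$ cliques.

**Theorem 3.** *There is an absolute constant $C$ such that every graph satisfies*
$$\max\{\operatorname{sr}(G)-2,\ \rho(G)/3\}\le\operatorname{sph}(G)\le2^{C\rho(G)}\,r(G).$$
*Hence a class of graphs has bounded sphericity if and only if its sign-rank and its growth exponent are bounded.*

The closest earlier result is the following theorem of Krauthgamer and Lee [10], which we use in the proof. If every ball of integer radius $R\ge2$ in a graph $H$ has at most $R^{\rho}$ vertices, where $\rho\ge2$, then there is an injection $\psi:V(H)\to\mathbb Z^d$ with $d=O(\rho\log\rho)$ and $\|\psi(a)-\psi(b)\|_\infty\le1$ for all edges $ab$. That theorem does not allow large cliques, and it does not distinguish edges from non-edges.

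**Proof.** Let $f$ represent $G$ in $\mathbb R^k$. For small $\eta>0$, the matrix $1-\eta-\|f(x)-f(y)\|^2$ has the required signs and rank at most $k+2$. By comparing volumes, the image of a ball of radius $R$ is covered by at most $(4R+1)^k\le(R+1)^{3k}$ open balls of radius $\frac12$. Each of them holds a clique. This proves the lower bound.

For the upper bound, consider a partition of $V(G)$ into cliques, called *classes*. The *quotient* $H$ joins two classes when some edge of $G$ runs between them. Write $r=r(G)$.

> **(2)** *Suppose that $H$ has degrees at most $\Delta$, where $\Delta\ge1$ is an integer. Let $\varphi:V(H)\to\mathbb R^d$ place adjacent classes at distance at most 1. Suppose that for each class $a$, at most $p$ classes are mapped within distance $\sqrt{2\Delta}$ of $\varphi(a)$, where $p\ge2$. Then*
> $$\operatorname{sph}(G)\le d+O\big(\Delta^2r+\Delta^4\log(p\Delta)\big).$$

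Add edges with only one end to $H$ until every class meets exactly $\Delta$ edges. Colour all edges greedily with $2\Delta^2$ colours, so that distinct edges receive different colours whenever they have equal or adjacent ends.

Call two distinct edges *close* if they have ends $a,b$ with $\|\varphi(a)-\varphi(b)\|\le\sqrt{2\Delta}$. Each edge is close to at most $2p\Delta$ others. In dimension $s=O(\Delta^2\log(p\Delta))$ there are $2p\Delta+1$ unit vectors whose inner products have absolute value at most $1/(8\Delta)$. We can therefore assign unit vectors $w_e\in\mathbb R^s$ greedily so that
$$|\langle w_e,w_{e'}\rangle|\le\frac1{8\Delta}\qquad\text{for close } e,e'.$$

Put $\tau=1/(16\Delta)$. For every edge $e=ab$ choose unit vectors $\alpha_{e,a},\alpha_{e,b}\in\mathbb R^2$ with
$$(1-\tau)\langle\alpha_{e,a},\alpha_{e,b}\rangle=\tfrac14+\tfrac12\|\varphi(a)-\varphi(b)\|^2 .$$
This is possible because the right side is at most $\frac34$. By the definition of $r$ there are unit vectors $u_e(x)\in\mathbb R^r$, $x\in a\cup b$, such that for $x\in a$ and $y\in b$ the product $\langle u_e(x),u_e(y)\rangle$ is positive on edges of $G$ and negative on non-edges. For edges with one end, choose all these unit vectors arbitrarily.

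We map a vertex $x$ of the class $a$ to a point $F(x)$ consisting of $\varphi(a)$ followed by one block of $2s+r$ coordinates for each colour. For every edge $e$ at $a$, the block of the colour of $e$ contains the unit vector
$$\big(\sqrt{1-\tau}\;\alpha_{e,a}\otimes w_e,\ \sqrt\tau\;u_e(x)\big).$$
The remaining blocks are zero. For $x\in a$ and $y\in b$ put $D=\|F(x)-F(y)\|^2$. There are four cases.

- If $a=b$, then $D\le4\tau\Delta=\frac14$.
- If $e=ab$ is an edge of $H$, its colour is the only one present at both classes. Hence $D=2\Delta-\frac12-2\tau\langle u_e(x),u_e(y)\rangle$.
- If $a,b$ are distinct and nonadjacent, and $\|\varphi(a)-\varphi(b)\|\le\sqrt{2\Delta}$, then $D\ge2\Delta-2\Delta\big(\frac1{8\Delta}+\tau\big)=2\Delta-\frac38$.
- Otherwise $D>2\Delta$.

So $D<2\Delta-\frac12$ on edges of $G$ and $D>2\Delta-\frac12$ on non-edges. This proves (2).

Now let $\rho=\rho(G)$ and take a maximal independent set $Z$. Assign every vertex to a member of $Z$ at distance at most 1. Split the vertices assigned to each member into at most $2^\rho$ cliques, and use these cliques as the classes.

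If $x\in a$, then each class within distance $R$ of $a$ in $H$ is assigned to a member of $Z$ within distance $2R+1$ of $x$ in $G$. Since $Z$ is independent, there are at most $(2R+2)^\rho$ such members. Thus a ball of radius $R$ in $H$ has at most $(4R+4)^\rho$ vertices, which is at most $R^{4\rho}$ for $R\ge2$.

Take $\psi$ from the Krauthgamer–Lee theorem, with $d=O(\rho\log2\rho)$. Apply (2) with $\Delta=\lceil8^\rho\rceil$, $\varphi=\psi/\sqrt d$ and $p=\lceil(2\sqrt{2\Delta d}+1)^d\rceil$. ∎

**Remark.** The exponential dependence on $\rho$ is necessary. For $b\ge2$, the graph $K_{b,b}$ has $r=1$ and $\rho\le\log_2b$.

**Corollary 2.** *If the least eigenvalue of $G$ is at least $-\lambda$, where $\lambda\ge1$, then $\operatorname{sph}(G)\le2^{O(\rho(G))}\lambda^2$. Thus a class of such graphs, with $\lambda$ fixed, has bounded sphericity exactly when its growth exponent is bounded.*

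**Proof.** We use an observation going back to Hoffman [8]. Suppose that a vertex $x$ outside a clique $Q$ has $m\geq 1$ neighbours and $m$ non-neighbours in $Q$. Take the vector equal to 1 at $x$, to $-(2m)^{-1/2}$ on these neighbours, to $(2m)^{-1/2}$ on these non-neighbours, and to 0 elsewhere. Its Rayleigh quotient is $-(\sqrt{2m}+1)/2$, so $m<2\lambda^2$.

Hence, along a fixed ordering of $Q$, the adjacency pattern of any outside vertex changes at most $4\lambda^2$ times. It is therefore the sign pattern of a polynomial of degree at most $4\lambda^2$, and $r(G)\le4\lambda^2+1$. ∎

The next corollary replaces the bounded degree assumed in [5, Corollary 1] by bounded local dimension.

**Corollary 3.** *If every ball of radius 3 in $G$ induces a graph of sphericity at most $k$, then $\operatorname{sph}(G)\le2^{O(k)}\log|G|$.*

**Proof.** The construction of the classes and the degree bound for $H$ use only balls of radius at most 3. They give $\Delta\le8^{3k}$. Two cliques joined by an edge lie in a ball of radius 2, so $r(G)\le k+2$. Apply (2) with $\varphi$ constant and $p=|G|$. ∎

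**Remark.** Theorem 3 covers all graphs, but Theorem 1 is restricted to bounded $\gamma$. We do not characterize logarithmic sphericity in general. The exponent $C(c)$ that our proof gives is also far larger than the lower bound from Theorem 2.

## 2. PROOF OF THE GAP LEMMA

We first show that any weighting of the ones of a Boolean matrix of small norm puts a substantial weight on disjoint, almost full blocks.

**Proposition.** *For every $c\ge1$ there is a constant $C_0$ with the following property. Let $A$ be a $V\times V$ zero-one matrix with $\gamma(A)\le c$. Let $\mu$ be a positive weighting of a set $\Omega$ of pairs $(x,y)$ with $A_{xy}=1$, and let $0<\varepsilon\le\frac12$. Then there are nonempty sets $\Omega_i\subseteq\Omega$, with sets of first coordinates $S_i$ and of second coordinates $T_i$, such that*

(a) *the $S_i$ are pairwise disjoint, and so are the $T_i$;*

(b) $\sum_i\mu(\Omega_i)\ge\varepsilon^{C_0}\mu(\Omega)$;

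(c) $\mu\{(x,y)\in\Omega_i:A_{xw}=0\}\le\varepsilon\,\mu(\Omega_i)$ *for every $i$ and every $w\in T_i$.*

This is a weak relative of the decomposition into blocky matrices proposed in [7]; see also [2, 6]. We use none of those results. Rounding an average of rows is an idea found in Goh and Hatami [6], and (4) below is a version of the good sets of Malliaris and Shelah [12]. The use of discreteness to stop alternating projections has a precedent in Chevalier and Hrushovski [4].

**Proof.** We begin with the elementary step of the perceptron argument. If $\|v\|\le1$ and $\langle u-o,v\rangle\ge h>0$, then
$$\|u-(o+hv)\|^2\le\|u-o\|^2-h^2. \tag{3}$$

Write $A_{xy}=\langle u_x,v_y\rangle$ with $\|u_x\|\le c$ and $\|v_y\|\le1$. For a vector $m$, define $\widehat m\in\mathbb R^V$ by $\widehat m(w)=\langle m,v_w\rangle$. Then $\|\widehat m\|_\infty\le\|m\|$. Call $f\in\{0,1\}^V$ *admissible* if $\|f-\widehat m\|_\infty\le\frac14$ for some $m$ with $\|m\|\le c$. Put $D=\lceil16c^2\rceil$. The following statement is proved afterwards.

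> **(4)** *Suppose that each element $\omega$ of a nonempty finite weighted set carries an admissible function $f_\omega$, and let $0<\xi<\frac12$. Then some subset has at least a fraction $\xi^D$ of the weight, and the weighted average of $f_\omega$ over it is within $\xi$, in the maximum norm, of a zero-one function.*

We may assume that $\Omega$ is nonempty. Let $k=\lfloor4c^2\rfloor+1$. Choose an integer $L=L(c)\geq 1$ such that $p(s)=(1-s^k)^L$ satisfies
$$\sqrt s\,p(s)\le\frac1{4c}\qquad(0\le s\le1). \tag{5}$$
Set
$$\eta=\frac{\varepsilon}{2^{L+5}k},\qquad \xi_k=\frac\eta2,\qquad \xi_j=\frac12\,\xi_{j+1}^{D+1}\quad(1\le j<k).$$

We construct sets $\Omega=\Theta_0\supseteq\Theta_1\supseteq\dots\supseteq\Theta_k$ and maps $F_j:\Theta_j\to\{0,1\}^V$. Let $F_0(x,y)$ be row $x$ of $A$.

At step $j$, divide $\Theta_{j-1}$ into fibres according to $y$ if $j$ is odd, and according to $x$ if $j$ is even. In each fibre apply (4) to $F_{j-1}$, with $\xi=\xi_j$. Let $\Theta_j'$ be the union of the subsets obtained, and on each subset let $F_j$ be the resulting zero-one function. Let $\Theta_j$ be the heavier of the two parts of $\Theta_j'$ on which $F_j=F_{j-1}$ and $F_j\ne F_{j-1}$.

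By induction, each value of $F_j$ is within $\xi_1+\dots+\xi_j\le\frac14$ of $\widehat m$ for a convex combination $m$ of the $u_x$. So it is admissible, and the construction can continue.

The choice of the $\xi_j$ gives
$$\xi_1^{D+1}\mu(\Omega)\le\xi_1\mu(\Theta_1')\le\xi_2\mu(\Theta_2')\le\dots\le\xi_k\mu(\Theta_k')\le\eta\,\mu(\Theta_k). \tag{6}$$
Since $\varepsilon\le\frac12$, it follows that $\mu(\Theta_k)\ge8\varepsilon^{C_0}\mu(\Omega)$ for a suitable $C_0=C_0(c)$.

From now on regard $\Theta=\Theta_k$ as a probability space, with probabilities proportional to $\mu$. Let $E_j$ denote conditional expectation given $y$ for odd $j$, and given $x$ for even $j$.

In a fibre $\Phi$ of $\Theta_j'$, the set where $F_{j-1}$ and $F_j$ differ in any one given coordinate has weight at most $\xi_j\mu(\Phi)$. This bound remains true after intersecting that set with $\Theta$. Summing over the fibres and using (6), we get
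$$\mathbb E\,\|E_jF_{j-1}-F_j\|_\infty\le\frac{\xi_j\,\mu(\Theta_j')}{\mu(\Theta)}\le\eta\qquad(1\le j\le k).$$
Define random vectors by $M_0=u_x$ and $M_j=E_jM_{j-1}$ for all $j\ge1$. Conditional expectation does not increase the mean of a norm. Hence
$$\mathbb E\,\|\widehat M_j-F_j\|_\infty\le j\eta\qquad(0\le j\le k). \tag{7}$$

By Pythagoras' theorem, $\sum_j\mathbb E\|M_j-M_{j-1}\|^2\le c^2$. So some $j\le k$ satisfies $\mathbb E\|M_j-M_{j-1}\|<\frac12$. For this $j$, (7) gives
$$\mathbb E\|F_j-F_{j-1}\|_\infty<\tfrac12+2k\eta<1 .$$
Thus $F_j=F_{j-1}$ at some point of $\Theta$, and by the choice of $\Theta_j$ this holds at every point. Denote the common value by $g$. On $\Theta$ it is determined by $x$ alone, and also by $y$ alone. Every $E_i$ therefore fixes $g$, and
$$\mathbb E\,\|\widehat M_i-g\|_\infty\le k\eta\qquad\text{for all } i\ge j. \tag{8}$$

Let $\beta$ be the probability that $g(y)=1$, that is, that the function $g$ attached to $(x,y)$ takes the value 1 at $y$. We claim that $\beta\ge\frac12$.

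On the Hilbert space of random vectors, put $B=E_1E_2E_1=(E_1E_2)(E_1E_2)^*$. Its spectrum lies in $[0,1]$. Also $M_1=E_1E_2M_0$ and $M_{2i+1}=B^iM_1$. By (5),
$$\|p(B)E_1E_2\|^2=\|p(B)Bp(B)\|\le(4c)^{-2},$$
so $|\mathbb E\langle p(B)M_1,v_y\rangle|\le\frac14$.

Now expand $p$. The constant term contributes $\mathbb E\langle M_1,v_y\rangle=\mathbb E\langle u_x,v_y\rangle=1$. For $1\le l\le L$, the term of degree $kl$ contributes $(-1)^l\binom Ll\,\mathbb E\,\widehat M_{2kl+1}(y)$. By (8), each of these expectations is within $k\eta$ of $\beta$. The coefficients sum to $-1$, so
$$|1-\beta|\le\tfrac14+2^Lk\eta\le\tfrac12,$$
as claimed.

Each level set of $g$ is a union of $x$-fibres and also a union of $y$-fibres. So $M_0$ and $M_j$ have the same average over it. Let $\overline F$ be the average of $F_0$ over the level set. Then (8) gives $\mathbb E\|\overline F-g\|_\infty\le k\eta$.

Discard the level sets on which $\|\overline F-g\|_\infty>\varepsilon/4$. By Markov's inequality they have total probability at most $\frac18$. Also discard those on which the event $g(y)=1$ has conditional probability less than $\frac14$. In each remaining level set keep the pairs with $g(y)=1$, and call the resulting sets $\Omega_i$.

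Their total probability is at least $\frac12-\frac18-\frac14=\frac18$, which gives (b). Property (a) holds because either coordinate determines $g$. If $w\in T_i$, then $g(w)=1$ on the corresponding level set. The pairs with $A_{xw}=0$ then make up at most a fraction $\varepsilon/4$ of that level set, and hence at most a fraction $\varepsilon$ of $\Omega_i$. This is (c). ∎

**Proof of (4).** For each $\omega$ choose a vector $m_\omega$ showing that $f_\omega$ is admissible. These vectors lie in a ball of radius $c$.

Suppose that the vectors of the current subset lie in a ball with centre $o$, and that the average of $f_\omega(w)$ is strictly between $\xi$ and $1-\xi$ for some $w$. If $\langle o,v_w\rangle\le\frac12$, keep the elements with $f_\omega(w)=1$. Otherwise keep those with $f_\omega(w)=0$.

At least a fraction $\xi$ of the weight remains. By (3), with $v=\pm v_w$ and $h=\frac14$, the remaining vectors lie in a ball whose squared radius is smaller by $\frac1{16}$. The process therefore stops after at most $D$ steps, at a subset of the required kind. ∎

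**Proof of the Lemma.** Let $0<\delta<1$, and suppose that no unit vectors satisfy the stated inequalities. We shall show that $\delta>t^{-C}$ for some $C=C(c)$.

Let $E$ and $\overline E$ be the sets of ordered pairs of distinct adjacent and distinct nonadjacent vertices, and put $\sigma_{xy}=2A_{xy}-1$. Vectors of length at most 1 can be made into unit vectors by adding mutually orthogonal components. So no positive semidefinite matrix $Z$ with diagonal entries at most 1 satisfies the inequalities.

These matrices form a compact convex set. By the minimax theorem there is a symmetric weighting $\mu\ge0$ of $E\cup\overline E$ such that
$$\sum\mu(x,y)\,\sigma_{xy}Z_{xy}<2\delta\,\mu(E)-\delta\,\mu(\overline E)$$
for every such $Z$. Taking $Z=0$ gives $\mu(\overline E)<2\mu(E)$. Normalize so that $\mu(E)=1$, and let $\mu$ vanish on the diagonal. The total weight is then at most 3, and
$$\sum\mu(x,y)\,\sigma_{xy}\langle z_x,z_y\rangle\le2\delta\qquad\text{whenever all }\|z_x\|\le1. \tag{9}$$

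A *system* is a sequence of pairs $(S_i,T_i)$ of vertex sets in which the $S_i$ are pairwise disjoint and the $T_i$ are pairwise disjoint. Its *weight* is $m=\sum_i\mu(S_i\times T_i)$. Put $\kappa=2c+1$. We first show that every system satisfies
$$m^2\le6\kappa^2(\nu+8\delta),\qquad\text{where }\ \nu=\sum_i\mu\big(\overline E\cap(S_i\times S_i)\big). \tag{10}$$

Since $\gamma(\sigma)\le\kappa$, we can write $\sigma_{xy}=\kappa\langle a_x,b_y\rangle$ with $\|a_x\|,\|b_y\|\le1$. Take orthonormal vectors $e_i$ and put
$$z_x'=e_i\otimes(a_x,1)/\sqrt2\quad(x\in S_i),\qquad z_x''=e_i\otimes(b_x,0)\quad(x\in T_i).$$
Let these vectors be zero where they have not been defined. All products $\langle z_x',z_y'\rangle$ lie in $[0,1]$. For $0\le\tau\le1$, applying (9) to $z_x=(z_x'+\tau z_x'')/2$ therefore gives
$$-\nu+\sqrt2\,\tau m/\kappa-3\tau^2\le8\delta .$$
The choice $\tau=m/(3\sqrt2\,\kappa)$ yields (10).

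Call a vertex set *thin* if it contains no independent set of size $t$. We next show that a system in which every $S_i$ is thin has small weight.

The adjacency matrix $\overline A$ of the complement of $G$ has norm at most $c+2$. Write $\overline A_{xy}=\langle u_x,v_y\rangle$ with $\|u_x\|\le c+2$ and $\|v_y\|\le1$. Let $C_0$ be the constant of the Proposition for $c+2$.

Say that a set $S$ has *level* at most $h$ if it is empty, or if the vectors $u_x$, $x\in S$, lie in a closed ball of squared radius less than $h/4$. Every set has level at most $h_0=\lfloor4(c+2)^2\rfloor+1$. Let $m_h$ be the largest weight of a system in which all $S_i$ are thin and have level at most $h$. Then $m_0=0$.

Consider such a system for some $h\ge1$. Omit the empty $S_i$, and let $o_i$ be the centres of the balls. Put
$$U_i=\{w\in S_i:\langle o_i,v_w\rangle\ge\tfrac12\},\qquad W_i=S_i\setminus U_i .$$
By (3), each of the following sets has level at most $h-1$:
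$$\{x\in S_i:\overline A_{xw}=0\}\ \text{ for } w\in U_i,\qquad \{x\in S_i:\overline A_{xw}=1\}\ \text{ for } w\in W_i. \tag{11}$$

A maximal independent subset of $U_i$ has fewer than $t$ vertices, and their closed neighbourhoods cover $U_i$. By (11), $U_i$ is a union of $t$ thin sets $U_{i1},\dots,U_{it}$ of level at most $h-1$, some possibly empty. For each fixed $l$, the pairs $(U_{il},S_i)$ form a system. Hence the pairs in $S_i\times S_i$ with an end in $U_i$ have total weight at most $2t\,m_{h-1}$, summed over all $i$.

For each $i$, apply the Proposition to $\overline A$ and the pairs of positive weight in $\overline E\cap(W_i\times W_i)$, with $\varepsilon=\frac12$. In each resulting block choose a vertex $w$ among the second coordinates, and keep only the first coordinates $x$ with $\overline A_{xw}=1$. By (c), at least half of the weight survives. By (11), the surviving blocks, taken over all $i$, form a system whose first sets are thin and have level at most $h-1$. Thus the non-edges inside the sets $W_i$ have total weight at most $2^{C_0+1}m_{h-1}$.

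Altogether $\nu\le(2t+2^{C_0+1})m_{h-1}$. By (10), there is a constant $C_1=C_1(c)\ge1$ such that $m_h^2\le C_1t\,(m_{h-1}+\delta)$. Induction on $h$ now gives
$$m_h\le2C_1t\,\delta^{2^{-h}}. \tag{12}$$

Finally, apply the Proposition to $A$ and the pairs of positive weight in $E$, with $\varepsilon=1/(2t)$. We obtain sets $\Omega_i\subseteq S_i\times T_i$ of total weight at least $(2t)^{-C_0}$. Since $\mu$ is symmetric, those for which $T_i$ is thin have total weight at most $m_{h_0}$.

For every other $i$, choose an independent set $I_i\subseteq T_i$ of size $t$. Let $S_i'$ be the set of vertices of $S_i$ adjacent to all of $I_i$. By (c),
$$\mu(S_i'\times T_i)\ge\tfrac12\mu(\Omega_i).$$
The set $S_i'$ is thin, because an independent $t$-set in it would form an induced $K_{t,t}$ with $I_i$. These blocks $\Omega_i$ therefore have total weight at most $2m_{h_0}$. Together with (12), this gives
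$$(2t)^{-C_0}\le3m_{h_0}\le6C_1t\,\delta^{2^{-h_0}}.$$
Since $t\ge2$, we conclude that $\delta>t^{-C}$ for a constant $C$ depending only on $c$. Hence the required vectors exist for $\delta=t^{-C}$. ∎
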